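# The Capacitated Terminal Backup Problem with Large Capacities or Small Deficiencies

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the **Capacitated Terminal Backup Problem**. A hypergraph $G_0$ on a node set $V$ is to be extended by edges of minimum total cost, within given capacities, so that each terminal $t\in T$ has $r(t)$ hyperedge-disjoint paths to $T-t$. For general costs, Bernáth, Kobayashi and Matsuoka solved the case in which $G_0$ is empty and there are no capacities. We give deterministic, strongly polynomial, exact algorithms for arbitrary nonnegative costs in three further cases.

In the first case the requirements are arbitrary, but every edge or hyperedge containing two nonterminals has capacity or multiplicity at least a fixed polynomial in the size of the network. This contains the case solved earlier.

In the second case $G_0$ and the capacities are arbitrary, and each terminal needs at most one more path than it has in $G_0$.

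In the third case the capacities are arbitrary, $G_0$ is a graph, each terminal needs at most $k$ more paths, and each nonterminal has $3k-2$ edge-disjoint paths to $T$ in $G_0$.

We do not settle the unrestricted problem.

## 1 Introduction

Few network design problems remain tractable when the edge costs are arbitrary. One exception is the **Terminal Backup Problem** of Anshelevich and Karagiozova [1], which asks for a cheapest graph joining each terminal to at least one other terminal. Bernáth, Kobayashi and Matsuoka [2] introduced its extension with higher requirements, an initial hypergraph and capacities.

**Problem 1** (Capacitated Terminal Backup Problem, [2, Problem 32]). *The input is a hypergraph $G_0$ on $V$, a set $T\subseteq V$ of at least two terminals, requirements $r:T\to\mathbb Z_+$, and a set of **supply edges** on $V$. Each supply edge $e$ has a rational cost $c(e)\ge0$ and a capacity $u(e)\in\{1,2,\dots,\infty\}$. Choose $x(e)\le u(e)$ copies of each supply edge so that $\lambda_{G_0+x}(t,T-t)\ge r(t)$ for all $t\in T$ and $c\cdot x$ is minimum.*

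Here $\lambda$ is the maximum number of hyperedge-disjoint paths. All numbers, including the multiplicities in $G_0$, are given in binary.

The main algorithm of [2] solves Problem 1 in strongly polynomial time when $G_0$ is empty and $u\equiv\infty$. A nonempty $G_0$ is treated there only for node-induced costs. The authors leave the capacitated problem open, even for empty $G_0$. They also suggest, without proof, that the method of [1] extends to nonempty $G_0$ when $r\equiv1$.

Fukunaga [6] proved that the linear relaxation is half-integral and obtained a $4/3$-approximation, for both edge- and node-connectivity. Hirai [7] and Hirai and Ikeda [8] gave combinatorial implementations, the latter with general node capacities. We know of no better published guarantee for any of the three cases below.

We call the distinct hyperedges of $G_0$ **old links**. For an old link $e$, let $u(e)$ be its multiplicity and let $c(e)=0$. A **link** is an old link or a supply edge. Put

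$$n=|V|,\qquad \tau=|T|,\qquad N=n\tau^2+3\tau\sum_{\text{links } e}|e|.$$

Let $k=\max_{t\in T}\bigl(r(t)-\lambda_{G_0}(t,T-t)\bigr)$ be the largest **deficiency**.

**Theorem 2.** *Problem 1 can be solved by a deterministic strongly polynomial algorithm in each of the following cases.*

*(a) Every link containing at least two nonterminals satisfies $u(e)\ge 8nN^2$.*

*(b) $k\le1$.*

*(c) $G_0$ is a graph and $\lambda_{G_0}(v,T)\ge3k-2$ for every $v\in V-T$.*

Rounding is counted as one arithmetic operation.

Case (a) contains [2, Corollary 31]. Its threshold depends neither on $r$ nor on $c$, so the requirements may be exponentially larger than the capacities, and any number of capacities may be binding. Case (b) contains the case $r\equiv1$ with arbitrary $G_0$. Case (c) says, for example, that in a $\lambda$-edge-connected graph we can optimally raise the connectivities of the terminals by up to $(\lambda+2)/3$, under any capacities.

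All three cases follow from one reduction. Only some of the cuts around a terminal can be violated, and we call their union the *region* of the terminal. A path from a terminal can be forgotten once it leaves the region. We show that capacities obstruct a reduction to the simplex $b$-edge-cover problem of [2] only where three regions meet. In each case of Theorem 2, the capacities in such places can be ignored.

The reduction uses a hypergraph version of [2, Lemma 24], which in turn descends from the theorem of Lovász [9] and Cherkassky [3]. We split each node into one copy per terminal and join the copies pairwise. This device is also used in [8], to test the optimality of fractional solutions.

Section 2 collects notation and two lemmas on integer programs, and Section 3 contains the reduction. Cases (b) and (c) are solved in Section 4, and case (a) in Section 5. Section 6 discusses what remains open.

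## 2 Preliminaries

### 2.1 Hypergraphs and cuts

Hyperedges with fewer than two nodes are always discarded. A hyperedge **enters** $X\subseteq V$ if it meets both $X$ and $V-X$. We write $d_H(X)$ for the number of hyperedges of $H$ entering $X$. For weights $w\ge0$ on the links, $d_w(X)$ is the total weight of the links entering $X$. These functions are submodular.

A **$t$-cut** is a set $X$ with $X\cap T=\{t\}$, and a **cut** is a $t$-cut for some $t$. By Menger's theorem, $\lambda_H(t,T-t)$ is the minimum of $d_H$ over the $t$-cuts. A $t$-cut of minimum weight containing one prescribed node and avoiding another can be found by a maximum flow computation.

No more than $\max r$ copies of an edge are ever useful, so we replace infinite capacities by $\max\{\max r,\,8nN^2\}$. Feasibility can be tested with $x=u$, and from now on the instance is assumed feasible.

### 2.2 Simplex systems

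In the **simplex $b$-edge-cover problem** we are given a simple hypergraph with hyperedges of size 2 and 3, node requirements $b\ge0$, and costs $\gamma\ge0$. The three pairs inside each triple must be hyperedges, and their total cost must be at most twice the cost of the triple. We seek a cheapest multiset of hyperedges in which every node $v$ has degree at least $b(v)$.

**Theorem 3** ([2, Theorem 30]). *The simplex $b$-edge-cover problem is solvable in strongly polynomial time.*

A **simplex system** is a system $Az=\beta$ with integer $\beta$ and two kinds of variables.

- An **ordinary** variable has one or two nonzero coefficients, each $\pm1$. It has a nonnegative cost, a nonnegative integer lower bound, and an integer or infinite upper bound.
- A **meeting** variable has coefficient $1$ in two or three rows and $0$ elsewhere. It has cost $0$ and range $[0,\infty)$. We call it a *pair* or a *triple*. Together with a triple, its three pairs must be present.

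The next proof uses the standard passage from bidirected to undirected matching problems [5].

**Lemma 4.** *If all ordinary variables of a simplex system have finite bounds, then in strongly polynomial time we can find a cheapest integer solution or decide that there is none.*

*Proof.* Shift the ordinary variables so that $0\le z_j\le U_j$. Take a node with requirement $\beta_\rho$ for each row $\rho$, and a node $o$ with requirement $0$. A variable with only one nonzero coefficient is given a second coefficient $+1$ at $o$. The meeting variables become hyperedges.

For an ordinary variable $z_j$, join its two nodes by a new path. The path has three edges if the two coefficients are equal, and two edges otherwise. Its inner nodes have requirement $U_j$.

When these requirements hold with equality, the multiplicities along the path alternate between $z_j$ and $U_j-z_j$. We name them so that an end with coefficient $+1$ receives $z_j$ and an end with coefficient $-1$ receives $U_j-z_j$. At an end of the latter kind we increase the requirement by $U_j$. The cost $\gamma_j$ of the variable is put on one edge carrying $z_j$.

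Integer solutions now correspond to covers that meet every requirement outside $o$ with equality. There is no such cover if some requirement is negative, or is positive at an isolated node.

Otherwise let $M=1+\sum_j\gamma_jU_j$, and add $M$ to the cost of each hyperedge for every node other than $o$ that it contains. Triples then cost $3M$ and their pairs $2M$, so Theorem 3 applies. Every cover with equality outside $o$ is cheaper than every other cover. □

The following proximity bound adapts the argument of Cook, Gerards, Schrijver and Tardos [4]. The removal of overlapping triples is as in [2, Lemma 28].

**Lemma 5.** *Consider a simplex system that has an integer solution. Suppose that the number of variables other than triples, plus the number of rows occurring in triples, is at most $N$. Let $z^*$ be a cheapest real solution in which all triples are zero. Then some cheapest integer solution differs from $z^*$ by at most $2N$ in each ordinary variable.*

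*Proof.* Two triples $\{a,b,c\}$ and $\{a,b',c'\}$, possibly equal, can be replaced by the pairs $ab$, $ac$ and $b'c'$. Hence some cheapest integer solution uses disjoint triples, each once. Fix these triples, and let $y$ be the $0/1$ vector of the rows they cover. Among the cheapest integer solutions with these triples, choose one whose remaining part $z$ is closest to $z^*$ in $\ell_1$-norm.

Let $B$ consist of the columns of $A$ other than triples, together with a unit column for each row occurring in a triple. Then $h=(z-z^*,y)$ satisfies $Bh=0$. We claim that

$$h=\sum_i\mu_ig_i,\qquad \mu_i>0,\quad Bg_i=0,$$

with at most $N$ terms, where the entries of each $g_i$ lie in $\{0,\pm1,\pm2\}$ and each nonzero entry has the same sign as in $h$.

This fact is well known, but we include its proof. Take nodes $\rho^+,\rho^-$ for each row $\rho$. Suppose column $j$ contributes to rows $\rho,\rho'$ of $Bh$ with signs $\sigma,\sigma'$. Send $|h_j|$ units along each of the arcs $\rho^{-\sigma}\to\rho'^{\sigma'}$ and $\rho'^{-\sigma'}\to\rho^{\sigma}$. One extra node stands for both copies of any missing second row.

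The result is a circulation. A directed cycle in it uses at most two arcs of each column, and so gives a vector $g_i$ of the required kind. Subtract the largest multiple of $g_i$ that reverses no sign, and repeat. The support shrinks each time, which proves the claim.

If $g_i$ is nonzero on the $y$-part, then $\mu_i\le1$. Suppose that $g_i$ vanishes there and $\mu_i>1$. Both $z^*+g_i$ and $z-g_i$ lie coordinatewise between $z$ and $z^*$. The first is a real solution, so $g_i$ has nonnegative cost. The second, with the fixed triples, is therefore a cheapest integer solution closer to $z^*$, a contradiction.

Thus all $\mu_i\le1$, and $\|h\|_\infty\le2N$. □

## 3 Reduction to a simplex system

### 3.1 Packing spiders

In this subsection parallel hyperedges are regarded as different.

A **leg** is an alternating sequence $v_0,e_1,v_1,e_2,\dots$ of nodes and hyperedges, ending with either. Each hyperedge contains the nodes next to it, and consecutive nodes are distinct. The **foot** $v_0$ is a terminal, and no later node is a terminal.

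A **spider** consists of at least two legs that have distinct feet and end in the same node or the same hyperedge, its **centre**. If the centre is a hyperedge, the legs must arrive at it from distinct nodes.

A family of spiders is a **packing** if each hyperedge occurs at most once in all the legs together, except that a centre occurs at the end of each leg of its own spider.

**Lemma 6.** *If a hypergraph $H$ satisfies $\lambda_H(t,T-t)\ge r(t)$ for all $t\in T$, then it has a packing in which each $t$ is a foot of at least $r(t)$ spiders.*

*Proof.* We use induction on $|V|+\sum_e|e|$. If a node can be removed from a hyperedge without violating the hypothesis, we remove it and apply induction.

Supp that a $t$-cut $X$ with $|X|\ge2$ has $d_H(X)=r(t)$. Contracting $X$ into $t$ preserves the hypothesis, so the contracted hypergraph has a suitable packing.

Take $r(t)$ hyperedge-disjoint paths from $t$ to $T-t$ in $H$. Each contains exactly one hyperedge entering $X$, and every such hyperedge is used. The initial segments before these hyperedges lie inside $X$. In each leg with foot $t$, replace the foot by the initial segment leading to the first hyperedge of the leg. This gives a packing in $H$.

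In the remaining case, let a hyperedge $e$ contain a nonterminal $v$. Removing $v$ from $e$ violates some cut, which must be a singleton $\{t\}$ with $d_H(t)=r(t)$. Hence $e=\{t,v\}$.

Fix $v$, and let $m_t$ be the number of edges between $v$ and $t$. If $m_t>0$, then $d_H(\{t,v\})\ge r(t)=d_H(t)$, that is, $m_t\le\sum_{s\ne t}m_s$. List the edges at $v$ terminal by terminal, and deal them cyclically into $\max_t m_t$ groups. Each group has at least two edges, and they lead to distinct terminals. So each group is a spider with centre $v$.

Every other hyperedge lies inside $T$ and is the centre of a spider whose feet are its nodes. Now each $t$ is a foot of $d_H(t)\ge r(t)$ spiders. □

### 3.2 Regions and critical links

Let $\mathcal C$ be a family of cuts. The **region** $D_t$ is the union of $\{t\}$ and all $t$-cuts in $\mathcal C$. For a node $v$ and a link $e$, put

$$L(v)=\{t\in T:v\in D_t\},\qquad L(e)=\{t\in T:e\subseteq D_t\}.$$

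A link $e$ is **critical** if $L(e)\ne\emptyset$ and $e$ contains distinct nodes $v,w$ with

$$|L(v)|\ge3\quad\text{and}\quad|L(v)\cap L(w)|\ge2.$$

Since $L(t)=\{t\}$ for every terminal $t$, these two nodes are nonterminals.

The next lemma shows that a heavy critical link cannot enter a member of $\mathcal C$ when these members are nearly minimum cuts.

**Lemma 7.** *Let $w\ge0$ be weights on the links, and let $\ell(t)\le d_w(X)$ for every $t$-cut $X$. Call $d_w(X)-\ell(t)$ the **excess** of $X$. Suppose that every member of $\mathcal C$ has excess at most $\eta$. Then every critical link $e$ that enters a member of $\mathcal C$ has $w(e)\le3n\eta$.*

*Proof.* By submodularity, the excess of a union of $t$-cuts is at most the sum of their excesses. Thus each region containing a nonterminal has excess at most $n\eta$.

Let $A,B,C$ be cuts of three distinct terminals, each of excess at most $n\eta$. Put $A'=A-(B\cup C)$, and define $B',C'$ in the same way. These are cuts of the same terminals. For a link $f$, let $p_f$ count the sets among $A,B,C$ that it enters, and let $p'_f$ count those among $A',B',C'$. Then

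$$\sum_f w(f)(p_f-p'_f)\le3n\eta. \tag{1}$$

We have $p_f\ge p'_f$ for every $f$. This is clear if $f$ lies inside none of $A,B,C$. If, say, $f\subseteq A$, then among the primed sets it can enter only $A'$, and in that case it also enters $B$ or $C$.

The inequality is strict if

$$f\subseteq A,\qquad f\cap A\cap B\cap C\ne\emptyset,\qquad f\text{ enters }B. \tag{2}$$

Indeed, either $p'_f=0$, or $f$ meets $A'$ and therefore enters both $B$ and $C$. By (1), a link of weight greater than $3n\eta$ never satisfies (2).

Let $e$ be a critical link of such weight. Choose $a\in L(e)$ and $v\in e$ with $|L(v)|\ge3$. For $b\in L(v)-a$, choose a third terminal $c\in L(v)$. Since (2) fails for $(D_a,D_b,D_c)$, we have $e\subseteq D_b$. Hence $|L(e)|\ge3$.

If $e$ entered an $s$-cut $X\in\mathcal C$, then (2) would hold for $(D_b,X,D_c)$ with any two terminals $b,c\in L(e)-s$. So $e$ enters no member of $\mathcal C$. □

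### 3.3 The system

We will ignore the capacities of a set $F$ of links. Call $(\mathcal C,F)$ **admissible** if

- every critical link belongs to $F$, and
- no old link in $F$ enters a member of $\mathcal C$.

For an admissible pair we construct a simplex system $S(\mathcal C,F)$. Its rows are called **places**. Each variable counts the executions of an **operation**, which removes tokens from some places and adds tokens to others. All lower bounds are $0$. Unless stated otherwise, an operation has cost $0$ and no upper bound.

There is a **node place** $(v,t)$ for each $v\in V$ and $t\in L(v)$, and there are further places belonging to the links. The equations say that the number of tokens removed minus the number added is $r(t)$ at $(t,t)$, and is $0$ at every other place.

**Operations at nodes.**

- **(N1)** Remove one token from each of two or three distinct places $(v,t)$ at the same node $v$. These are the meeting variables.
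- **(N2)** If $L(v)=\{a,b\}$, add one token to each of $(v,a)$ and $(v,b)$.
- **(N3)** For a terminal $t$, add a token to $(t,t)$.

Some operations of a link $e$ are called **paid**. They have cost $c(e)$.

**Links of type A: $e\in F$ or $L(e)=\emptyset$.** Fix a node $v_0\in e$.

- **(A1)** For $t\in L(e)$ and $v\in e-v_0$, move a token from $(v,t)$ to $(v_0,t)$, or in the opposite direction. Both operations are paid.
- **(A2)** If $|e|\ge3$, there is a place $(e,t)$ for each $t\notin L(e)$. A token can be moved there from $(v,t)$ for any $v\in e\cap D_t$. An operation with bound $u(e)$ removes a token from $(e,t)$.
- **(A3)** If $|e|=2$, there is a place $(e,v)$ for each end $v$. A token can be added there, or moved there from $(v,t)$ for any $t\in L(v)-L(e)$. A paid operation with bound $u(e)$ removes one token from each of the two places.

**Links of type B: all other links.** Fix $a\in L(e)$. As $e$ is not critical, two of its nodes that share a terminal besides $a$ have the same two-element set $L(\cdot)$. Putting such nodes together partitions $e$ into **classes**. For $t\ne a$, the set $e\cap D_t$ lies in one class. Moreover, either $L(e)=\{a\}$, or $L(v)=L(e)=\{a,b\}$ for all $v\in e$.

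The link has places $e^{\rm in},e^{\rm out}$, and places $K^{\rm in},K^{\rm out}$ for each class $K$.

- **(B1)** For $v\in e$, each class $K$ and $w\in K$, a token can be moved along each arrow of
$$(v,a)\to e^{\rm in}\to e^{\rm out}\to K^{\rm in}\to K^{\rm out}\to(w,a).$$
The move $e^{\rm in}\to e^{\rm out}$ is paid. It and each move $K^{\rm in}\to K^{\rm out}$ have bound $u(e)$.
- **(B2)** If $L(e)=\{a\}$, a paid operation adds a token to $e^{\rm out}$.
- **(B3)** If $L(e)=\{a\}$ and $|e|=2$, there are two classes. A paid operation adds one token to each of the two places $K^{\rm in}$.

Each link $e$ has at most $3\tau|e|$ operations. At each node, the places and the operations other than triples number at most $\tau+\binom\tau2+1\le\tau^2$. Hence the size hypothesis of Lemma 5 holds with our $N$.

For a solution $z$, let $z(e)$ be the sum of the paid variables of $e$. For a supply edge $e$, define

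$$x_z(e)=\begin{cases}z(e)&\text{if }e\in F,\\ \min\{z(e),u(e)\}&\text{otherwise.}\end{cases}$$

Thus $c\cdot x_z\le\operatorname{cost}(z)$. The next two lemmas compare the system with Problem 1.

**Lemma 8.** *Every real solution $z$ of $S(\mathcal C,F)$ satisfies $d_{G_0+x_z}(X)\ge r(t)$ for every $t$-cut $X\in\mathcal C$.*

*Proof.* Put $x_z(e)=u(e)$ for old links. Give the node place $(v,s)$ weight $1$ if $v\in X$ and $s=t$, and weight $-1$ if $v\in X$ and $s\ne t$. All other places have weight $0$. By the equations, the net weight removed by all operations is $r(t)$.

Operations (N1) and (N3) remove nonpositive weight. So does (N2), because $v\in X$ implies $t\in L(v)$. It therefore suffices to show that the operations of a link $e$ remove weight at most $x_z(e)$ if $e$ enters $X$, and at most $0$ otherwise.

*Type A.* A move in (A1) removes weight at most $1$, and removes weight $0$ unless $e$ enters $X$. In (A2) and (A3), positive weight is removed only by moves from $(v,t)$ with $v\in X$ and $t\notin L(e)$. In that situation $e\not\subseteq D_t$, so $e$ enters $X$. This settles the links that do not enter $X$.

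Suppose that $e$ enters $X$. If $|e|\ge3$, then $e$ is old, so $e\notin F$ and $L(e)=\emptyset$. The bound in (A2) gives the claim.

If $|e|=2$, the equation at the place $(e,v)$ with $v\in X$ shows that the total weight removed is at most $z(e)$. For $e\in F$, the link is a supply edge and $z(e)=x_z(e)$. For $e\notin F$ there are no moves (A1), so $z(e)\le u(e)$ and hence $z(e)\le x_z(e)$.

*Type B.* The only node places involved are the places $(v,a)$. Nothing is removed if $e\cap X=\emptyset$.

If $t=a$, the weight removed is at most the value of $e^{\rm in}\to e^{\rm out}$, which is at most $\min\{z(e),u(e)\}$. If in addition $e\subseteq X$, it is at most $0$, since the link returns at least as many tokens as it takes.

If $t\ne a$, then $e\cap X$ lies in one class $K$. The weight removed is at most the value of $K^{\rm in}\to K^{\rm out}$, which is again at most $\min\{z(e),u(e)\}$. If in addition $e\subseteq X$, then $t\in L(e)$. Operations (B2) and (B3) are then absent, and the weight removed is $0$. □

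**Lemma 9.** *For every feasible integer solution $x$ of Problem 1, the system $S(\mathcal C,F)$ has an integer solution $z$ with $z(e)\le x(e)$ for all supply edges $e$. It can be chosen so that no ordinary variable exceeds $\tau\sum_eu(e)$.*

*Proof.* Apply Lemma 6 to $G_0+x$. We first turn the legs into **routes** that stay inside the regions of their feet, and then simulate the routes by tokens.

**Constructing the routes.** A leg with foot $t$ is *good* if all its hyperedges other than the centre lie inside $D_t$. To *cut* a leg that is not good is to end it with its first hyperedge not contained in $D_t$.

If a spider has no good leg, or at least two, keep its good legs and cut the others.

If it has exactly one good leg, join that leg to another one, and cut all remaining legs. The two joined legs form a sequence

$$a=v_0,e_1,v_1,\dots,e_p,v_p=b$$

between distinct terminals. Let $i$ be the first index with $e_i\not\subseteq D_a$, and let $j$ be the last index with $e_j\not\subseteq D_b$. If $i\le j$, follow the sequence from $a$ to $e_i$, and backwards from $b$ to $e_j$. If $i>j$, follow it from both ends to $v_j$.

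The resulting routes have the following properties.

1. Each $t$ is the foot of at least $r(t)$ routes. These pass only through hyperedges contained in $D_t$.
2. The routes ending at nodes form groups of at least two, with distinct feet and a common last node.
3. Each copy of a link $e$ is unused, or is passed through by one route, or is the last element of a set of routes. In the last case these routes have distinct feet and arrive from distinct nodes. If there is only one, its foot is not in $L(e)$.

**Simulating the routes.** Represent a route with foot $t$ by a token that starts at $(t,t)$ and visits the places $(v,t)$ along the route. Surplus routes are supplied by (N3). Any group of at least two tokens at distinct places of one node can be removed by (N1). This deals with the groups in property 2.

We now treat the used copies of each link $e$ separately. For each copy we execute every bounded operation at most once. If $|e|=2$, we execute exactly one paid operation.

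*A route passes through the copy from $v$ to $w$.* Its foot belongs to $L(e)$. For type A use (A1). For type B use (B1) if the foot is $a$.

If the type is B and the foot is $b\ne a$, then $L(v)=L(w)=\{a,b\}$. Execute (N2) at $w$, move a token from $(w,a)$ to $(v,a)$, and execute (N1) at $v$. The net effect is to move a token from $(v,b)$ to $(w,b)$.

*Routes end at a copy of type A.* If none of their feet is in $L(e)$, remove their tokens by (A2) or (A3).

Otherwise there are at least two routes. Select one, with foot outside $L(e)$ if possible, and let $v$ be its last node. Move to $v$ the tokens of all other routes whose feet are in $L(e)$. Remove them, together with the selected token, by (N1). Any tokens left over are removed by (A2), and there are none if $|e|=2$.

*Routes end at a copy of type B.* If $L(e)=\{a,b\}$, there are two routes, with feet $a$ and $b$. Move the first token to the node of the second and apply (N1).

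If $L(e)=\{a\}$, at least one route has a foot other than $a$, and such routes arrive from different classes. For each of them, with last node $v$, deliver a token to $(v,a)$ and apply (N1). If a route with foot $a$ also ends at the copy, use its token as one of these. Produce the other tokens by (B2), except that (B3) is used when $|e|=2$ and two tokens must be produced.

All equations now hold. There are at most $u(e)$ copies of $e$, so the bounds hold, and $z(e)\le x(e)$ for supply edges. Each ordinary operation has been executed at most $\tau$ times per copy of a link. □

## 4 Solution for small deficiencies

A $t$-cut $X$ is **deficient** if $d_{G_0}(X)<r(t)$. In this section $\mathcal C$ is the family of deficient cuts.

A supply edge $e$ is **slack** if $u(e)\ge r(t)-d_{G_0}(X)$ for every $t\in T$ and every $t$-cut $X$ that it enters. In particular, this holds when $u(e)\ge k$. An old link is **slack** if it enters no deficient cut. The regions and the slack links can be determined by minimum cut computations.

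**Theorem 10.** *If every critical link is slack, then Problem 1 can be solved in strongly polynomial time.*

*Proof.* Let $F$ be the set of slack links. The pair $(\mathcal C,F)$ is admissible. Impose the additional upper bound $\tau\sum_eu(e)$ on the ordinary variables of $S(\mathcal C,F)$, and find a cheapest integer solution $z$ by Lemma 4. Return $x=\min\{x_z,u\}$.

By Lemma 9, $c\cdot x$ is at most the optimum. To see that $x$ is feasible, consider a deficient cut $X$. If $X$ is entered by an edge with $x_z(e)>u(e)$, then this edge is slack, and its $u(e)$ copies suffice. Otherwise Lemma 8 applies. □

Parts (b) and (c) of Theorem 2 are special cases of the following corollary. We may assume $k\ge1$, since otherwise $x=0$ is optimal.

**Corollary 11.** *Problem 1 can be solved in strongly polynomial time under either of the following assumptions.*

*(i) All multiplicities in the hypergraph $G_0$ are divisible by $k$, and all supply edges have capacity at least $k$.*

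*(ii) $G_0$ is a graph. Every nonterminal $v$ with $\lambda_{G_0}(v,T)<3k-2$ is isolated in $G_0$, and all supply edges at such nodes have capacity at least $k$.*

*Proof.* (i) All supply edges are slack. The values of $d_{G_0}$ are multiples of $k$, so every deficient $t$-cut is a minimum $t$-cut of $G_0$. Apply Lemma 7 with $w=u$ on old links, $w=0$ on supply edges, $\ell(t)=\lambda_{G_0}(t,T-t)$ and $\eta=0$. It shows that every critical old link is slack.

(ii) Let $|L(v)|\ge3$. Take deficient cuts $A,B,C$ of three distinct terminals, all containing $v$, and define $A',B',C'$ as in Lemma 7. The three-set inequality for graphs (see [10]) states that

$$d_{G_0}(A\cap B\cap C)+d_{G_0}(A')+d_{G_0}(B')+d_{G_0}(C')\le d_{G_0}(A)+d_{G_0}(B)+d_{G_0}(C).$$

To verify it, note that the four sets on the left correspond to the membership patterns of odd weight. Two distinct such patterns differ in two positions.

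A deficient cut exceeds the minimum for its terminal by at most $k-1$. Thus $d_{G_0}(A\cap B\cap C)\le3(k-1)$. The set $A\cap B\cap C$ contains $v$ and no terminal, so $\lambda_{G_0}(v,T)<3k-2$. By assumption, every link at $v$ is slack. Hence every critical link is slack. □

## 5 Solution for large capacities

We now prove Theorem 2(a). Here the deficiencies may be huge, so the deficient cuts carry little information. We use instead the cuts that are nearly tight in a fractional optimum.

Supply edges of cost $0$ can be bought in full, and we regard them as old links. Thus $c>0$ on all supply edges. Put $\delta=2N^2$, so that the capacity threshold in Theorem 2(a) is $4n\delta$.

The linear relaxation of Problem 1 is

$$\min\{c\cdot x:\ 0\le x\le u,\ \ d_{G_0+x}(X)\ge r(t)\text{ for all }t\in T\text{ and all }t\text{-cuts }X\}. \tag{LP}$$

**Algorithm for large capacities**

**Step 1.** Find an optimal solution $x^*$ of (LP).

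**Step 2.** Let $\mathcal C$ consist, for each $t$, of the $t$-cuts $X$ with $d_{G_0+x^*}(X)\le r(t)+\delta$. Let $F$ consist of the supply edges with $x^*(e)\le u(e)-\delta$ and the old links entering no member of $\mathcal C$. Construct $S(\mathcal C,F)$.

**Step 3.** Find a real solution $z^*$ of this system in which all triples are zero and $z^*(e)\le x^*(e)$ for all supply edges.

**Step 4.** Restrict each ordinary variable to the integers within distance $2N$ of its value in $z^*$, keeping its original bounds. Find a cheapest integer solution $z$, and return $x_z$.

**Claim 12.** *The pair $(\mathcal C,F)$ is admissible.*

*Proof.* The condition on old links holds by construction. Suppose that a critical link $e$ is not in $F$. It contains two nonterminals, so $u(e)\ge4n\delta$. Let $w=u$ on old links and $w=x^*$ on supply edges.

If $e$ is old, then it enters a member of $\mathcal C$, and $w(e)>3n\delta$.

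If $e$ is a supply edge, then $w(e)>u(e)-\delta>3n\delta$. It enters a cut that is tight at $x^*$, since otherwise decreasing $x^*(e)$ would lower the cost. This cut belongs to $\mathcal C$.

Both cases contradict Lemma 7 with $\ell=r$ and $\eta=\delta$. □

**Claim 13.** *A vector $z^*$ as in Step 3 exists. Every such vector is a cheapest real solution of $S(\mathcal C,F)$ and satisfies $x_{z^*}=x^*$.*

*Proof.* Choose a positive integer $q$ for which $qx^*$ is integral. Multiply all requirements, multiplicities and capacities by $q$, and keep $\mathcal C$ and $F$ unchanged. The pair remains admissible, and $qx^*$ is feasible for the new instance. Apply Lemma 9 and divide by $q$. Finally, replace each triple by half of each of its three pairs. This gives $z^*$.

Let $z$ be any real solution of the system. By Lemma 8, $x_z$ satisfies every cut constraint that is tight at $x^*$. It is nonnegative. It also satisfies every capacity constraint that is tight at $x^*$, because these belong to edges outside $F$.

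Consequently $x^*+\varepsilon(x_z-x^*)$ is feasible for (LP) when $\varepsilon>0$ is small. Hence

$$\operatorname{cost}(z)\ge c\cdot x_z\ge c\cdot x^*\ge\operatorname{cost}(z^*).$$

So $z^*$ is a cheapest real solution. Taking $z=z^*$ gives $c\cdot x_{z^*}=c\cdot x^*$. Since $x_{z^*}\le x^*$ and $c>0$, we obtain $x_{z^*}=x^*$. □

*Proof of Theorem 2(a).* By Lemma 9, the system has an integer solution whose cost is at most the optimum of Problem 1. By Claim 13 and Lemma 5, the restriction in Step 4 retains a cheapest integer solution. Therefore $c\cdot x_z$ is at most the optimum.

There are at most $N$ paid variables, and each differs from its value in $z^*$ by at most $2N$. Thus

$$\|x_z-x^*\|_1=\|x_z-x_{z^*}\|_1\le2N^2=\delta.$$

It follows that $x_z$ respects the capacities of the edges in $F$ and satisfies the constraints of all cuts outside $\mathcal C$. It respects the other capacities by definition, and it satisfies the constraints of the cuts in $\mathcal C$ by Lemma 8. So $x_z$ is an optimal solution of Problem 1.

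For the running time, write (LP) with one flow for each terminal. Steps 1 and 3 are then linear programs of polynomial dimensions with coefficients in $\{0,\pm1\}$. Such programs are solvable in strongly polynomial time by the algorithm of Tardos [11].

Step 2 needs only the regions and the set $F$, and these are found by polynomially many minimum cut computations. Step 4 is Lemma 4. □

## 6 Concluding remarks

Hyperedges also model node capacities. Suppose that a nonterminal $v$ may carry at most $\kappa$ paths of each terminal. Replace $v$ by a separate new node in each link containing it, and add to $G_0$ a hyperedge of multiplicity $\kappa$ on the new nodes. This changes no connectivity value. In particular, Theorem 2(b) solves the node-connectivity version of [6] exactly when each terminal needs at most one additional path.

The complexity of Problem 1 in full generality is not determined here. Our reduction fails when a link of small, binding capacity is critical, as happens when $G_0$ is empty, there are three terminals with requirement at least two, and the edges between nonterminals have unit capacity.

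We have not tried to optimize the threshold $8nN^2$. It would be interesting to know whether it can be replaced by a constant.

## References

[1] E. Anshelevich and A. Karagiozova, *Terminal backup, 3D matching, and covering cubic graphs*, SIAM J. Comput. **40** (2011), 678–708.

[2] A. Bernáth, Y. Kobayashi, and T. Matsuoka, *The generalized terminal backup problem*, EGRES Technical Report TR-2013-07, revised June 2014. Statement numbers refer to this version.

[3] B. V. Cherkassky, *A solution of a problem on multicommodity flows in a network*, Ekonomika i Matematicheskie Metody **13** (1977), 143–151.

[4] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Math. Program. **34** (1986), 251–264.

[5] J. Edmonds and E. L. Johnson, *Matching: a well-solved class of integer linear programs*, Combinatorial Structures and Their Applications, Gordon and Breach, 1970, pp. 89–92.

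[6] T. Fukunaga, *Approximating the generalized terminal backup problem via half-integral multiflow relaxation*, SIAM J. Discrete Math. **30** (2016); arXiv:1409.5561.

[7] H. Hirai, *L-extendable functions and a proximity scaling algorithm for minimum cost multiflow problem*, Discrete Optim. **18** (2015); arXiv:1411.4444.

[8] H. Hirai and M. Ikeda, *Node-connectivity terminal backup, separately-capacitated multiflow, and discrete convexity*, ICALP 2020, LIPIcs **168**, 65:1–65:19; arXiv:2008.10052.

[9] L. Lovász, *On some connectivity properties of Eulerian graphs*, Acta Math. Acad. Sci. Hungar. **28** (1976), 129–138.

[10] L. Lovász, *Combinatorial Problems and Exercises*, North-Holland, 1979.

[11] É. Tardos, *A strongly polynomial algorithm to solve combinatorial linear programs*, Oper. Res. **34** (1986), 250–256.
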